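# The Price of Weak Contagion in Self-Healing Networks: A Square-Root Law for Locally Cycle-Free Cyber Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the self-healing model of Behfarnia and Eslami, failures spread through a physical network, and a cyber node repairs a physical node when it is the only failed one under its supervision. Without contagion this is erasure decoding, and about $\epsilon n$ cyber nodes are necessary and sufficient to heal a random fraction $\epsilon$ of $n$ nodes. This paper determines the order of the additional cost of weak contagion. We consider physical networks of bounded degree without isolated nodes, and we optimize over all locally cycle-free layers of reliable cyber nodes. Suppose that failures cross each link with probability $p$ per time slot and that a repair takes $\tau$ slots. For small $p\tau$, complete healing requires, and can be achieved with, $\Theta(\sqrt{p\tau})$ additional cyber nodes per physical node. The coefficient is governed by the average square root of the degrees seen when the hubs of the network are deleted one by one. This description is tight up to a factor at most logarithmic in the ratio of maximum to mean degree. For regular and biregular networks it is tight up to constants depending only on $\epsilon$. If the cyber layer is attached without regard to the physical topology, the coefficient is instead of the order of the square root of the mean degree. Joint design of the two layers can therefore reduce the additional cost by an arbitrarily large factor.

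## I. Introduction

A cyber-physical system can recover from a large disturbance only if repair outruns the spread of failure. Behfarnia and Eslami [1] modeled this race with ideas from error correction coding. Physical nodes act as code symbols, cyber nodes act as parity checks, and erasures are contagious. They derived a recursion for the density of failures and used it to study three design questions. What is the most severe disturbance that a system can tolerate? What does a delay in the cyber nodes cost? How should the two networks be designed together?

Without contagion, the first question has a classical answer. A well-designed layer of $\rho n$ cyber nodes tolerates every failure density below $\rho$, and no layer tolerates more [7]. This paper studies the corresponding limit under weak contagion. We analyze the actual process on a fixed pair of networks and require that every node be healed.

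Throughout, physical degrees lie between $1$ and $\Delta$, and cyber nodes do not fail. The graph joining the two layers is locally cycle-free, as is assumed in [1, Theorem 2], but is otherwise arbitrary. We write $q=p\tau$ and assume that $q$ is small in terms of $\epsilon$ and $\Delta$. The contributions are as follows.

- **A square-root law.** Let $\epsilon+R$ be the least asymptotic number of cyber nodes per physical node that gives complete healing with high probability. Then
$$
\frac{c(\epsilon)}{\ln(2/\beta)}\,\Psi\sqrt q\ \le\ R\ \le\ 600\,\Psi\sqrt q .
$$
Here $\Psi$ and $\beta$ are explicit parameters of the physical network, and $\beta\ge d/(16\Delta)$, where $d$ is the mean degree. In particular, $R=\Theta(\sqrt{p\tau})$ for every fixed family of such networks.
- **The relevant network parameter.** Within a factor of two, $n\Psi$ is the minimum of $\sum_v\sqrt{\operatorname{indegree}(v)}$ over all orientations of the physical links. It can decrease while both the mean degree and the spectral radius increase.
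- **The value of joint design.** If the cyber layer is attached at random, the optimal additional cost is of order $\sqrt{dq}$. This can exceed $R$ by an arbitrarily large factor.

One round of contagion adds only $O(q)$ to the failure density. The much larger cost $\sqrt q$ arises because a cyber layer that wastes few nodes must be slow, and a slow layer gives failures time to spread.

Section II reviews related work, and Section III recalls message passing without contagion. Section IV defines the model. Section V states the theorems, Section VI applies them to specific networks, and Section VII concludes. The theorems are proved in the Appendix.

## II. Related Work

Buldyrev et al. [2] studied cascades in interdependent networks through percolation. Healing by new links and by recovery of nodes was added in [3] and [4]. For single networks, Ganesh et al. [5] related the extinction of an epidemic to the spectral radius, and Drakopoulos et al. [6] related the budget of a curing policy to the CutWidth. In these models repair is not limited by a parity constraint. That constraint was introduced in [1], which is the closest earlier work. It gives no bound that holds over all cyber layers.

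Luby et al. [7] achieved the capacity of the erasure channel with a heavy-tailed degree distribution, and our construction perturbs theirs. Khandekar and McEliece [9] conjectured that decoding near capacity takes a number of iterations inversely proportional to the gap. Sason and Wiechman [10] proved such a lower bound for standard ensembles with a nonvanishing fraction of degree-two nodes. Capacity can, however, be approached without these nodes [11]. Our converse needs a node-by-node version of the bound for arbitrary graphs of large girth, which is Theorem 1. Decoding under fresh faults was studied by Taylor [12] and Varshney [13], but their faults do not spread along a second network.

Several tools are borrowed. The last failures are removed by an expander, as in [7], [14]. Repeated failures are controlled by counting witnesses, in the spirit of Toom [15]. The deletion order that defines $\Psi$ is the recalculated-degree attack of Holme et al. [16]. Its analysis in Lemma 2 is the usual pricing argument for greedy covering with concave costs; see [17]. The weights in the proof of Theorem 1 are suggested by Bessel's inequality for the influences of a monotone Boolean function [18].

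This paper differs from these works in that i) it treats contagion and parity-check repair together on fixed networks, ii) it gives a converse and a construction of matching order in $p\tau$, and iii) it quantifies how the optimal cost depends on the physical topology.

## III. Message Passing Without Contagion

### A. Peeling

A *cyber layer* $H$ on a set $V$ of $n$ physical nodes consists of $m$ cyber nodes. Each cyber node $c$ *supervises* a set $N(c)\subseteq V$. We identify $H$ with this bipartite Tanner graph.

In a *healing step*, every cyber node with exactly one failed neighbor heals that neighbor, and all of them act simultaneously. A failed set $F$ thus becomes
$$
\Phi(F)=\{v\in F:\text{ every supervisor of }v\text{ has another neighbor in }F\}.
$$
The map $\Phi$ is monotone. The process without contagion is $\bar F_t=\Phi^t(F_0)$.

### B. Messages

Let $\omega_v$ indicate that $v\in F_0$. Define binary messages on the edges of $H$ by $\zeta_{vc}(0)=1$ and
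$$
\xi_{vc}(t)=\omega_v\prod_{c'\ne c}\zeta_{vc'}(t),\qquad
1-\zeta_{vc}(t+1)=\prod_{u\in N(c)\setminus\{v\}}\bigl(1-\xi_{uc}(t)\bigr), \tag{1}
$$
where $c'$ runs over the supervisors of $v$. Both messages are nonincreasing in $t$. The following fact is standard.

**Lemma 1.** *On any cyber layer:*

*(i) $\mathbf 1\{v\in\bar F_t\}=\omega_v\prod_c\zeta_{vc}(t)$.*

*(ii) If $v\in \bar F_t$, then $c$ heals $v$ in step $t+1$ if and only if $\zeta_{vc}(t+1)=0$.*

*Proof.* Statement (i) holds at $t=0$. Assume it at time $t$, and let $v\in\bar F_t$. Then $\xi_{vc}(t)=1$, so $\zeta_{uc}(t)\ge\zeta_{uc}(t+1)=1$ for every other $u\in N(c)$. Hence $u\in\bar F_t$ exactly when $\xi_{uc}(t)=1$. This gives (ii), and then (i) at time $t+1$. ∎

Suppose that the $\omega_v$ are independent and that $H$ has girth greater than $4T+2$. Up to time $T$, messages entering a node along different edges then depend on disjoint sets of the $\omega_u$. The messages entering $v$ also do not depend on $\omega_v$. The means $x_{vc}(t)=\mathbb E\xi_{vc}(t)$ and $y_{vc}(t)=\mathbb E\zeta_{vc}(t)$ therefore satisfy (1) with $\omega_v$ replaced by its mean. This is density evolution [8], carried out edge by edge.

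### C. One Supervisor per Node

The basic architecture of [1] divides $V$ into groups of size $a\ge2$, with one cyber node per group. Two failures in one group are never repaired. If nodes fail independently with probability $\epsilon$, complete healing thus has probability at most $(1-\epsilon^2)^{n/a}$. The positive thresholds computed in [1] describe a recursion in which failures are independent afresh in every round. On fixed networks the supervised sets must overlap, and dependence between rounds has to be controlled.

## IV. Problem Formulation and Modeling

### A. Disturbance, Contagion, and Delayed Healing

The physical network is a simple graph $G$ on $V$ with all degrees in $\{1,\dots,\Delta\}$. It may contain short cycles. The system evolves as follows.

- **Disturbance.** Each node belongs to $F_0$ independently with probability $\epsilon\in(0,1)$.
- **Contagion.** A round begins with $\tau\ge1$ time slots. In each slot, each ordered pair $(u,v)$ of adjacent nodes tosses an independent coin with success probability $p$. If the coin succeeds and $u$ is failed at the start of the slot, then $v$ fails. Healed nodes can fail again.
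- **Healing.** The round ends with one healing step.

Let $F_t$ be the failed set after round $t$. The system *heals* if $F_t=\emptyset$ for some $t$. We write
$$q=p\tau,\qquad \nu=\epsilon(1-\epsilon).$$

By monotonicity, $\bar F_t\subseteq F_t$. Cyber outages and lost healing messages, which [1] also considers, can only enlarge $F_t$. Our lower bounds therefore remain valid in their presence. Our upper bounds assume that they are absent.

### B. The Price of Contagion

Fix a sequence $(G_n)$ of physical networks with $n\to\infty$. A sequence $(H_n)$ is *locally cycle-free* if, for each fixed $g$, only $o(n)$ physical nodes lie on cycles of $H_n$ of length at most $g$. The degrees of $H_n$ are unrestricted, and $H_n$ may depend on $G_n,\epsilon,p,\tau$ in any way.

The *price of contagion* is
$$
R=\inf\ \limsup_{n\to\infty}\frac{m_n}{n}-\epsilon ,
$$
where the infimum is over locally cycle-free sequences that heal with probability tending to one. The *blind price* $R_{\rm blind}$ is defined in the same way, except that $H_n$ is attached to $G_n$ through a uniformly random permutation of $V$. The healing probability then includes this permutation.

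### C. Network Parameters

Repeatedly delete a node of maximum current degree from $G$, breaking ties by a fixed rule. Let $r_v$ be the degree of $v$ when it is deleted, and set
$$
\Psi(G)=\frac1n\sum_v\sqrt{r_v}.
$$
Give each edge deleted together with $v$ the *weight* $1/\sqrt{r_v}$. The total weight is $n\Psi(G)$.

Let $\beta(G)$ be the least value of $|B|/n$ over sets $B\subseteq V$ whose internal edges carry at least half of the total weight. Let $d(G)$ be the mean degree.

**Lemma 2.** *Any $k$ edges with a common endpoint have total weight at most $2\sqrt k$. Moreover,*
$$
\frac{d}{2\sqrt\Delta}\le\Psi\le\sqrt{d/2},\qquad \beta\ge\frac{\Psi^2}{4d}\ge\frac{d}{16\Delta}.
$$

*Proof.* Order the $k$ edges by deletion time. Just before the $i$-th from last is deleted, the common endpoint has degree at least $i$. That edge therefore has weight at most $1/\sqrt i$, which gives the first claim.

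Every edge has weight at least $1/\sqrt\Delta$, and $\sum_v r_v=dn/2$. Together with Cauchy–Schwarz, these facts give the bounds on $\Psi$. Finally, the edges inside $B$ have total weight at most $\sum_{v\in B}\sqrt{\deg v}\le\sqrt{|B|\,dn}$, which gives the bound on $\beta$. ∎

In particular, if each edge is assigned to one of its endpoints and $v$ receives $k_v$ edges, then $\sum_v\sqrt{k_v}\ge n\Psi/2$. The deletion order itself attains $n\Psi$.

For a sequence $(G_n)$ we assume that these three parameters converge, as they do along a subsequence. Their limits are denoted by $\Psi$, $\beta$ and $d$.

## V. Analysis of Self-Healing Under Contagion

### A. Necessary Conditions for Healing

For a finite system, define its *surplus*
$$
W=m-\epsilon n+n\Pr\{\text{the system does not heal}\},
$$
and let $h_v(t)=\Pr\{v\notin\bar F_t\mid v\in F_0\}$. The first theorem shows that fast repair consumes surplus.

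**Theorem 1.** *If $H$ has girth greater than $4T+2$, then*
$$
\nu\sum_{v\in V}\sum_{t=1}^{T}\bigl(h_v(t)-h_v(t-1)\bigr)^2\le 5W. \tag{2}
$$

The second theorem shows that slow repair also consumes surplus. This is not automatic, because a cyber node can be used repeatedly. A new failure next to an idle cyber node may cost nothing.

**Theorem 2.** *Suppose that $H$ has girth greater than $4T+2$, that $m\le2n$, and that $q\Delta T\le1$. For $\gamma\in(0,1]$ put*
$$
K=4\ln\frac{300}{\gamma\nu^2},\qquad \theta=\frac{\nu^2}{16(1+K)},\qquad s_v=\max\{0\le t\le T:\ h_v(t)\le\theta\}.
$$
*There is a set $B$ with $|B|<\gamma n$, not depending on $G$, such that*
$$
\frac{q\nu}{4}\sum_{uv\in E(G):\ \{u,v\}\not\subseteq B}\min(s_u,s_v)\le W. \tag{3}
$$

Informally, a node repaired on time scale $s$ costs $1/s$, and a link costs $q$ times the time scale of its faster endpoint. A node that is the faster endpoint of $k$ links thus costs $1/s+qks\ge2\sqrt{qk}$. This is the origin of $\Psi$.

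### B. Sufficient Condition for Healing

**Theorem 3.** *There is $q_0(\epsilon,\Delta)>0$ with the following property. If $0<q\le q_0$, there is a locally cycle-free sequence of cyber layers with*
$$
m_n\le(\epsilon+600\,\Psi\sqrt q)\,n
$$
*for all large $n$, under which the system heals within $O_\Delta(q^{-1/2})+O(\log n)$ rounds with probability tending to one.*

The construction groups the nodes by $r_v$ and gives each group its own code. For $r\ge1$, nearly all of the group with $r_v=r$ is repaired within $O(1/\sqrt{qr})$ rounds. Hubs thus receive more redundancy and stop spreading failures early.

### C. Optimal Resiliency and the Cost of Delay

**Theorem 4 (square-root law).** *There are $c(\epsilon)>0$ and $q_0(\epsilon,\Delta)>0$ such that, for every sequence of physical networks as in Section IV and all $p,\tau$ with $0<p\tau\le q_0$,*
$$
\frac{c(\epsilon)}{\ln(2/\beta)}\,\Psi\sqrt{p\tau}\ \le\ R\ \le\ 600\,\Psi\sqrt{p\tau}. \tag{4}
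$$
*Here $\ln(2/\beta)\le\ln(32\Delta/d)$.*

The proofs give constants $c$ and $q_0$ that are uniform for $\epsilon$ in compact subsets of $(0,1)$. Since healing is monotone in $\epsilon$, the theorem can also be read as a statement about thresholds. Fix a budget $\rho\in(0,1)$. Let $\epsilon_{\max}$ be the supremum of the disturbances that locally cycle-free layers with $\limsup m_n/n\le\rho$ can heal with probability tending to one. For $p\tau$ small in terms of $\rho$ and $\Delta$,
$$
\rho-600\,\Psi\sqrt{p\tau}\ \le\ \epsilon_{\max}\ \le\ \rho-\frac{c'(\rho)}{\ln(2/\beta)}\,\Psi\sqrt{p\tau}.
$$
In this range, the loss in resiliency of an optimally designed system grows as the square root of the delay.

### D. Design Without Knowledge of the Topology

**Theorem 5.** *There are an absolute constant $C$ and constants $c(\epsilon)>0$, $q_0(\epsilon,\Delta)>0$ such that, for every sequence of physical networks as in Section IV and $0<p\tau\le q_0$,*
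$$
c(\epsilon)\sqrt{d\,p\tau}\le R_{\rm blind}\le C\sqrt{d\,p\tau}.
$$

Thus the guideline of [1] to keep the mean physical degree small is the right one for blind design.

## VI. Results for Specific Networks

For a $k$-regular network, Lemma 2 gives $\sqrt k/2\le\Psi\le\sqrt{k/2}$ and $\beta\ge1/16$.

Next consider a bipartite network with degree $k$ on one side and degree $l<k$ on the other. The nodes of degree $k$ are deleted first, so all weights equal $1/\sqrt k$ and $\Psi=l\sqrt k/(k+l)$. A set that spans half of the edges contains at least half of the larger side, so $\beta\ge1/4$.

Table I follows. It holds for $q\le q_0(\epsilon,k)$, with implied constants depending only on $\epsilon$.

**Table I. Price of contagion under joint and blind design**

| Physical network | $R$ | $R_{\rm blind}$ |
|---|---|---|
| $k$-regular | $\Theta(\sqrt{kq})$ | $\Theta(\sqrt{kq})$ |
| Bipartite with degrees $k>l$ | $\Theta(l\sqrt{q/k})$ | $\Theta(\sqrt{lq})$ |
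| Disjoint stars with $k$ leaves | $\Theta(\sqrt{q/k})$ | $\Theta(\sqrt q)$ |

Three conclusions can be drawn in this regime.

- Since $\Psi\le\sqrt{d/2}$, regular networks are the most expensive for their mean degree, up to a constant.
- Hubs can help. Large stars have a higher mean degree and spectral radius than a perfect matching, yet their price is smaller by a factor of order $\sqrt k$.
- This gain requires joint design. In the second row, $R_{\rm blind}/R=\Theta(\sqrt{k/l})$.

## VII. Conclusion

For bounded-degree physical networks and locally cycle-free cyber layers, weak contagion moves the limit of self-healing away from the erasure capacity by $\Theta(\sqrt{p\tau})$. The dependence on the physical network is given by $\Psi$, up to the logarithmic factor in (4). We have not determined whether that factor is necessary, and we have not optimized the constants. The converse does not cover cyber layers with a positive density of short cycles, and it remains open whether they can do better.

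## Appendix

Symbols introduced within a proof are local to it.

### A. Proof of Theorem 1

Write $\varphi(x)=x(1-x)$. We first prove an inequality for a single node.

**Lemma 3.** *Let $(Z_i^-,Z_i^+)$, $1\le i\le k$, be independent pairs of indicators with $Z_i^-\le Z_i^+$. Put*
$$
w_i^\pm=\mathbb EZ_i^\pm,\quad \delta_i=w_i^+-w_i^-,\quad \Pi_i^\pm=\prod_{j\ne i}w_j^\pm,\quad D_i=\Pi_i^+-\Pi_i^-,
$$
*and let $J=\#\{i:Z_i^-=0\}\cdot\prod_iZ_i^+$. Then*
$$
\sum_iD_i^2\varphi(w_i^+)\le\sum_i\delta_i^2\,\Pi_i^-(1-\Pi_i^+)+3\Pr\{J\ge2\}, \tag{5}
$$
$$
\sum_iD_i^2\varphi(w_i^-)\le\sum_i\delta_i^2\,\Pi_i^-(1-\Pi_i^+)+5\,\mathbb E(J-1)^+. \tag{6}
$$

*Proof.* By continuity, assume that all $w_i^+>0$. Put $\Pi=\prod_iw_i^+$. Conditionally on all $Z_i^+=1$, the set $\{j:Z_j^-=0\}$ is distributed as a set $X$ that contains each $j$ independently with probability $\alpha_j=\delta_j/w_j^+$. Let $\kappa=\Pr\{|X|\ge2\}$ and $f_i=\Pr\{X\not\subseteq\{i\}\}$. Then
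$$
\Pr\{J\ge2\}=\Pi\kappa,\qquad D_i=\Pi_i^+f_i,\qquad \Pr\{X=\{j\}\}=\alpha_j(1-f_j).
$$

By independence,
$$
\sum_j\Pr\{\min X=j\}\Pr\{X\text{ has an element}>j\}=\kappa,
$$
and the same holds with the order of the indices reversed. Hence $\sum_j\Pr\{X=\{j\}\}f_j\le2\kappa$.

Now $f_i\le\kappa+\sum_{j\ne i}\Pr\{X=\{j\}\}$. Also $f_i\le\min(1,\alpha_j+f_j)$ for every $j$. Multiplying term by term gives
$$
f_i^2\le3\kappa+\sum_{j\ne i}\alpha_j^2(1-f_j). \tag{7}
$$

Let $g_i=\Pi_i^+(1-w_i^+)$, the probability that $i$ is the only index with $Z_i^+=0$. Then
$$
D_i^2\varphi(w_i^+)=\Pi g_if_i^2,\qquad \sum_ig_i\le1,\qquad \sum_{i\ne j}g_i\le w_j^+(1-\Pi_j^+).
$$
Multiply (7) by $\Pi g_i$ and sum over $i$. Since $\Pi\alpha_j^2(1-f_j)w_j^+=\delta_j^2\Pi_j^-$, we obtain (5).

For (6), use $\varphi(w_i^-)\le\varphi(w_i^+)+\delta_i$ together with
$$
\sum_i\delta_iD_i^2\le\sum_i\delta_iD_i=\mathbb E[J\mathbf 1\{J\ge2\}]\le2\,\mathbb E(J-1)^+
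$$
and $\Pr\{J\ge2\}\le\mathbb E(J-1)^+$. ∎

Note that $\Pi_i^-(1-\Pi_i^+)$ is at most both $\varphi(\Pi_i^-)$ and $\varphi(\Pi_i^+)$.

**Wasted cyber nodes.** In the process $\bar F_t$, define the following counts.

- $I_0$ is the number of cyber nodes with no neighbor in $F_0$.
- For $t\ge1$, $I_t$ is the number of cyber nodes $c$ such that all $\xi_{uc}(t)=0$ and at least two $\xi_{uc}(t-1)=1$.
- $M_t=\sum_v(J_{v,t}-1)^+$, where $J_{v,t}$ is the number of cyber nodes that heal $v$ in step $t$.

A cyber node counted in $I_t$ has all $\zeta_{uc}(t)=1$ and no neighbor in $\bar F_t$. By Lemma 1 it never heals anything. It is counted for at most one $t$. Every other cyber node heals at most once in this process. Therefore
$$
\sum_{t\ge0}I_t+\sum_{t\ge1}M_t+|F_0\setminus\bar F_\infty|\le m .
$$
If the system heals, then $\bar F_\infty=\emptyset$. Taking expectations gives
$$
\sum_t\mathbb EI_t+\sum_t\mathbb EM_t\le W. \tag{8}
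$$

**Telescoping.** For $1\le t\le T$, define the following sums over the edges $e$ of $H$:
$$
\mathcal A_t=\sum_e\bigl(x_e(t-1)-x_e(t)\bigr)^2\varphi(y_e(t)),\qquad
\mathcal B_t=\sum_e\bigl(y_e(t-1)-y_e(t)\bigr)^2\varphi(x_e(t-1)).
$$

At a physical node $v$, apply (6) to the pairs $(\zeta_{vc}(t),\zeta_{vc}(t-1))$ and the additional pair $(\omega_v,\omega_v)$. By Lemma 1, $J=J_{v,t}$ and $1-h_v(t)=\prod_cy_{vc}(t)$. For the index $c$ we have $\Pi_c^+=x_{vc}(t-1)$ and $\Pi_c^-=x_{vc}(t)$. For the additional index we have $\delta=0$ and $D=h_v(t)-h_v(t-1)$. Summing over $v$ gives
$$
\mathcal A_t+\nu\sum_v\bigl(h_v(t)-h_v(t-1)\bigr)^2\le\mathcal B_t+5\,\mathbb EM_t. \tag{9}
$$

At a cyber node $c$, apply (5) to the pairs $(1-\xi_{uc}(t-1),\,1-\xi_{uc}(t))$. Here $\Pi_u^-=1-y_{uc}(t)$ and $\Pi_u^+=1-y_{uc}(t+1)$. Summing over $c$ gives, for $t<T$,
$$
\mathcal B_{t+1}\le\mathcal A_t+3\,\mathbb EI_t. \tag{10}
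$$

Finally, a cyber node of degree $k$ contributes $(1-\epsilon)^k\cdot k\epsilon(1-\epsilon)^{k-1}\le(1-\epsilon)^k$ to $\mathcal B_1$. Hence $\mathcal B_1\le\mathbb EI_0$. Adding (9) and (10) over $t$ and using (8) proves (2). ∎

### B. Proof of Theorem 2

Let $U_v$ be the first $t\ge0$ at which some supervisor of $v$ has no neighbor in $\bar F_t$, with $U_v=\infty$ if there is none. Let $A$ be the set of nodes $v\notin F_0$ such that, in some round $\sigma\le U_v$, a coin $(u,v)$ with $u\in\bar F_{\sigma-1}$ succeeds.

**Step 1: each node of $A$ needs its own cyber node.** Suppose that the system heals. For $v\in A$, let $\sigma_v$ be a round as in the definition of $A$. For $v\in F_0$, let $\sigma_v=1$. In both cases $v$ is failed in the actual process just before the healing step of round $\sigma_v$. Let $t_v\ge\sigma_v$ be the first round from then on in which $v$ is healed, and let $c_v$ be a cyber node that heals it.

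Suppose that $c_u=c_v$ with $u\ne v$ and $t_u\le t_v$. Then $v$ is healthy just before the healing step of round $t_u$, so $t_u<\sigma_v$. In particular $v\in A$. After round $t_u$, the cyber node $c_u$ has no neighbor in $F_{t_u}\supseteq\bar F_{t_u}$. Thus $U_v\le t_u<\sigma_v\le U_v$, a contradiction.

So $|F_0|+|A|\le m$ whenever the system heals. Since $|F_0|+|A|\le n$ always,
$$
\mathbb E|A|\le W. \tag{11}
$$

**Step 2: few nodes get an idle supervisor early.** We find a set $B$ with $|B|<\gamma n$ such that
$$
\Pr\{U_v<s_v\}\le\nu/4\qquad\text{for all }v\notin B. \tag{12}
$$

Only nodes with $t=s_v\ge1$ matter. Suppose that a supervisor $c$ of $v$ has no neighbor in $\bar F_{t-1}$. Then at most one of the messages $\xi_{uc}(t-1)$ equals one. Indeed, if those of $u$ and $u'$ both did, then $\zeta_{uc}(t-1)=1$, and so $u\in\bar F_{t-1}$.

Put
$$
S_{vc}=\sum_{u\in N(c)\setminus\{v\}}x_{uc}(s_v-1),\qquad z_{vc}=1-y_{vc}(s_v)\le e^{-S_{vc}}.
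$$
The messages are independent and have means at most $\epsilon$. Hence
$$
\Pr\{U_v<s_v\}\le\frac1{1-\epsilon}\sum_cz_{vc}(1+S_{vc}). \tag{13}
$$
We have $\sum_cz_{vc}\le-\ln(1-h_v(s_v))\le2\theta$. The terms with $S_{vc}\le K$ therefore contribute at most $2\theta(1+K)/(1-\epsilon)\le\nu/8$ to (13).

For the remaining terms, $z_{vc}(1+S_{vc})\le2e^{-K/4}e^{-S_{vc}/4}$. Fix $c$, and list its neighbors in nonincreasing order of $s_v$. If $u$ precedes $v$, then
$$
x_{uc}(s_v-1)\ge\epsilon\bigl(1-h_u(s_v-1)\bigr)\ge\epsilon/2 .
$$
A node with $j$ predecessors thus has $S_{vc}\ge j\epsilon/2$. Since $\sum_{j\ge0}e^{-j\epsilon/8}\le9/\epsilon$, the remaining terms of (13), summed over all $v$, total at most $18me^{-K/4}/\nu$.

Let $B$ consist of the nodes whose remaining terms contribute more than $\nu/8$. Then $|B|\le288ne^{-K/4}/\nu^2<\gamma n$, and (12) holds. The definition of $B$ does not involve $G$.

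**Step 3: counting infections.** Let $u$ and $v$ be adjacent in $G$, with $v\notin B$. The event
$$
\mathcal E_{uv}=\{u\in\bar F_{s_u},\ v\notin F_0,\ U_v\ge s_v\}
$$
is determined by $F_0$ and has probability at least $\nu-\epsilon\theta-\nu/4\ge\nu/2$. On this event, any successful coin $(u,v)$ in the first $\min(s_u,s_v)$ rounds puts $v$ in $A$.

Let $L_v=\sum_{u\sim v}\min(s_u,s_v)\mathbf 1_{\mathcal E_{uv}}$. Since $qL_v\le q\Delta T\le1$,
$$
\Pr\{v\in A\mid F_0\}\ge1-e^{-qL_v}\ge qL_v/2 .
$$
Take expectations, sum over $v\notin B$, and apply (11). This proves (3). ∎

### C. Proof of Theorem 3

We use two standard inequalities.

- *Bounded differences* [19]: if a function of $k$ independent variables changes by at most $b$ when one variable changes, it deviates from its mean by $x$ or more with probability at most $2e^{-2x^2/(kb^2)}$.
- *Maclaurin's inequality* [20]: for a list of nonnegative numbers, the average product over all $j$-element subsets is at most the $j$-th power of their mean.

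**Step 1: a fast code.** Throughout, $\eta$ is smaller than a suitable absolute constant. Put
$$
\Lambda=\ln\frac1\eta,\quad D=\lceil1/\eta\rceil,\quad M=\Bigl\lfloor\tfrac12\log_2\tfrac1\eta\Bigr\rfloor,\quad a=\lceil\Lambda^2\rceil,\quad T=\lceil40/\eta\rceil .
$$
With $\ell_j(y)=\sum_{i=1}^jy^i/i$, define
$$
P(y)=\ell_{2D}(y)-\eta\,\ell_D(y)^2-\eta\bigl(1-(1-y)^M\bigr).
$$
The coefficient of $y^i$ in $\ell_D^2$ is at most $2\ell_{2D}(1)/i$, and $\eta2^M\le\sqrt\eta$. For $1\le i\le2D$, the coefficient of $y^i$ in $P$ is therefore at least
$$
\bigl(1-2\eta\,\ell_{2D}(1)-M\sqrt\eta\bigr)/i\ge0 .
$$
Also $P(0)=0$ and $P(1)\le\Lambda+2$. Since $\int_0^1\ln^2(1-y)\,dy=2$,
$$
I:=\int_0^1P(y)\,dy\ge1-\frac1{2D+1}-3\eta\ge1-4\eta .
$$
Hence $L(y)=I^{-1}\int_0^yP$ is the generating function of a distribution on $\{2,\dots,2D+1\}$.

A *$(k,\eta)$-module* on a set $V'\subseteq V$ has $\lceil k/I\rceil\le(1+5\eta)k+1$ cyber nodes. Each node of $V'$ independently draws a degree from $L$. It then draws a uniformly random list of that many distinct supervisors from the module.

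Fix a set $S$ of $k$ nodes attached in this way. By *restricted peeling* we mean the process without contagion, started from $S$, that uses only the cyber nodes of the module with at most $a$ neighbors in $S$.

**Lemma 4.** *As $k\to\infty$, restricted peeling leaves at most $(\eta^4+o(1))k$ failed nodes after $T$ steps, in expectation.*

*Proof.* Neighborhoods of fixed depth in the graph on $S$ converge to the usual branching process. In it, a cyber node has a Poisson number of children with mean $P(1)$, and a non-root physical node has offspring generating function $P(y)/P(1)$.

Let $y_t$ be the limiting probability that $\zeta(t)=1$, where discarded cyber nodes always send $1$. The sequence $y_t$ is nonincreasing. The numbers of children of a cyber node that send $1$ and that send $0$ are independent Poisson variables, and the first has mean $P(y_t)$. Since $\Pr\{\mathrm{Poisson}(P(1))\ge a\}\le\eta^4/2$, the quantity $z_t=-\ln(1-y_t)$ satisfies
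$$
z_1\le2\Lambda,\qquad z_{t+1}\le P(1-e^{-z_t})+\eta^4 .
$$

For $0\le z\le2\Lambda$ and $y=1-e^{-z}$, we claim that
$$
z-P(y)\ge\eta z^2/16+\eta(1-e^{-Mz}).
$$
Note that $\ell_{2D}(y)\le z$. If $\ell_{2D}(y)\ge z/2$, then $\ell_D(y)\ge z/4$ and the claim follows. Otherwise $z-\ell_{2D}(y)\ge z/2\ge\eta z^2/16$, and it follows again.

Consequently, as long as $z_t\ge\eta^2$,
$$
z_t-z_{t+1}\ge\frac{\eta z_t^2}{16}+\frac\eta4\min(1,Mz_t).
$$
The descent has three phases.

1. The value $1/z_t$ grows by at least $\eta/16$ per step, so $z_t\le1$ after $\lceil16/\eta\rceil$ steps.
2. Another $\lceil4/\eta\rceil$ steps give $z_t\le1/M$.
3. Then $z_t$ contracts by the factor $1-\eta M/4$ per step. As $M\ge\Lambda/2$, another $\lceil16/\eta\rceil$ steps give $z_t\le\eta^2$.

Thus $z_T\le\eta^2$, and the limiting failed fraction is $L(y_T)\le y_T^2\le\eta^4$. ∎

**Step 2: repeated failures cause little delay.** Put $\chi=(4ea)^4$.

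**Lemma 5.** *Let $S\subseteq V'$ and integers $N_v\ge0$ be chosen independently of the module, with*
$$
|S|\le k,\qquad\sum_{v\in S}(\chi^{N_v}-1)\le k .
$$
*There is a set $X\subseteq S$, determined by these data, the module and independent auxiliary randomness, with the following properties.*

*(a) $|X|\le3\eta^4k$ with probability $1-o(1)$ as $k\to\infty$, uniformly in $S$ and $(N_v)$.*

*(b) Consider any run of a system that contains the module. Suppose that during rounds $1,\dots,3T$ all failed nodes of $V'$ lie in $S$, and that each $v\in S$ passes from healthy to failed at most $N_v$ times. Then every $v\in S\setminus X$ with $N_v=0$ is healthy after round $3T$.*

*Proof.* Pad $S$ to size $k$ with fictitious nodes. They are attached by the same random rule, have $N_v=0$, and never fail in the actual run. They are dropped from $X$ at the end.

Run restricted peeling from $S$ for $T$ steps. The *rank* of a node is the step in which it is healed. For a ranked node, select the cyber node of lowest index that heals it. The other neighbors of this cyber node in $S$ are its *parents*. There are fewer than $a$ of them, and all have lower rank. In a run as in (b), a failed ranked node is healed at any healing step at which none of its parents is failed.

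A *cluster at $v$* is a set $U\ni v$ all of whose nodes can be reached from $v$ by parent steps within $U$. Put $N(U)=\sum_{u\in U}N_u$. The cluster is *heavy* if $N(U)\ge\max(T,|U|/2)$. Let $X$ consist of the unranked nodes and the nodes that have a heavy cluster.

*Proof of (a).* There are at most $\binom{aj}{j}\le(ea)^j$ clusters of size $j$ at a node. The law of the parent relation is invariant under permutations of $S$. We may therefore fix this relation and assign the numbers $N_v$ by a uniformly random permutation. Maclaurin's inequality then gives $\mathbb E\chi^{N(U)}\le2^{|U|}$.

By Markov's inequality, a given node has a heavy cluster with probability at most
$$
\sum_{j\ge1}(2ea)^j\chi^{-T/2-j/4}=\chi^{-T/2}\le\eta^4 .
$$
With Lemma 4, this gives $\mathbb E|X|\le(2\eta^4+o(1))k$.

Membership in $X$ depends on a neighborhood of radius $O(T)$ in the restricted graph, whose degrees are at most $\max(a,2D+1)$. Redrawing the supervisors of one node thus changes $|X|$ by at most a constant depending only on $\eta$. Bounded differences gives (a).

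*Proof of (b).* Call $u$ *quiet* if $N_u=0$. A quiet node that is failed at some moment was failed at all earlier moments. Below, "failed in round $t$" means failed just before the healing step of that round.

Suppose that a quiet ranked node $v$ is still failed after round $3T$. We construct a heavy cluster at $v$. Start with $v_0=v$ and $t_0=3T$. Suppose that $v_i$ is quiet, ranked, and failed in round $t_i$. Let $U_i$ consist of $v_i$ and all nodes reached from it by parent steps that enter only non-quiet nodes.

Every parent of a node of $U_i$ that lies outside $U_i$ is quiet and has lower rank than $v_i$. Let $t_{i+1}\le t_i$ be the last round in which such an outside parent is failed, and let $v_{i+1}$ be that parent. If there is no such round, put $t_{i+1}=0$ and stop.

In each round of $(t_{i+1},t_i]$, the set $U_i$ contains a failed node, namely $v_i$. A failed node of least rank in $U_i$ has no failed parent, so it is healed in that round.

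The ranks of the $v_i$ decrease, so the construction stops after at most $T$ stages. The union $U$ of the $U_i$ is a cluster at $v$ with at most $T$ quiet nodes. Hence $|U|\le T+N(U)$. Some node of $U$ is healed in each of the $3T$ rounds, and a node $u$ is healed at most $1+N_u$ times. Thus
$$
3T\le|U|+N(U)\le T+2N(U).
$$
It follows that $N(U)\ge T$ and $|U|\le2N(U)$. So $U$ is heavy and $v\in X$. ∎

**Step 3: the cyber layer.** From now on, constants in $O(\cdot)$ may depend on $\epsilon$ and $\Delta$. We first fix $q$ small and then let $n\to\infty$. Write $\Psi_n=\Psi(G_n)$. For $0\le r\le\Delta$, put
$$
V_r=\{v:r_v=r\},\qquad \eta_0=\sqrt{q/\Delta},\qquad\eta_r=\sqrt{qr}\ \ (r\ge1).
$$
The *deadline* of $V_r$ is $T_r=3\lceil40/\eta_r\rceil\le123/\eta_r$. Deadlines are nonincreasing in $r$. Let $\hat T=T_0+1$.

Let $N_v$ count the successful coins $(u,v)$ in rounds $1,\dots,\hat T$, whether or not $u$ is failed. The $N_v$ are independent binomial variables with means at most $\mu=\Delta q\hat T=O(\sqrt q)$. Define three sets from the coins alone.

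- $Q=\{v:N_v\ge1\}$.
- $Y$ is the set of nodes that receive a successful coin from a node of $Q$ by round $\hat T$.
- $E_r$ is the set of $v\in V_r$ that receive a successful coin from some neighbor $u$ by round $\min(T_{r_u},T_r)$.

Then $\mathbb E|Y|\le\mu^2n=O(q)n$. Charging each edge to the node with which it was deleted gives
$$
\sum_r\mathbb E|E_r|\le2q\sum_vr_vT_{r_v}\le246\,\Psi_n\sqrt q\,n .
$$

Put an independent $(k_r,\eta_r)$-module on each $V_r$, where
$$
k_r=\bigl\lceil\epsilon|V_r|+\mathbb E|E_r|+q^{3/4}n\bigr\rceil .
$$
Add $m'=\lceil q^{5/9}n\rceil$ *reserve* cyber nodes. Each physical node picks $16$ of them independently and uniformly, and repeated picks are merged.

By Lemma 2, $\Psi_n\ge1/(2\sqrt\Delta)$, so $\sum_r\eta_r|V_r|\le3\Psi_n\sqrt q\,n$. Since $1+5\eta_r\le2$,
$$
m/n\le\epsilon+(15+492)\Psi_n\sqrt q+O(q^{5/9})+o(1).
$$
For small $q$ and large $n$, this is at most $\epsilon+600\Psi\sqrt q$.

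**Step 4: each group meets its deadline.** For $r=\Delta,\Delta-1,\dots,0$, define
$$
S_r=V_r\cap\Bigl(F_0\cup E_r\cup Y\cup\Gamma\bigl(\textstyle\bigcup_{r'>r}X_{r'}\bigr)\Bigr),
$$
where $\Gamma$ denotes the neighborhood in $G_n$. Let $X_r$ be the set given by Lemma 5 for $S_r$ and $(N_v)$. If the two inequalities assumed in that lemma fail, put $X_r=S_r$. The set $S_r$ and the numbers $N_v$ are independent of the module on $V_r$.

We check by downward induction that both inequalities hold with high probability. The sizes of $F_0\cap V_r$, $E_r$, $Y$ and $Q\cap V_r$ are sums of indicators, each independent of all but boundedly many others. By Chebyshev's inequality they are within $o(n)$ of their means. The earlier sets $X_{r'}$ have total size $O(q^2)n$. Hence $|S_r|\le k_r$.

Next, the value $\chi_r$ of $\chi$ for this module is polylogarithmic in $1/q$. For small $q$ we therefore have
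$$
\mathbb E\sum_{v\in V_r}(\chi_r^{N_v}-1)\le|V_r|(e^{\chi_r\mu}-1)\le\epsilon|V_r| .
$$
The terms are independent, with variances bounded uniformly in $n$. So the sum is at most $k_r$ with high probability, and Lemma 5 gives $|X_r|\le3\eta_r^4k_r$.

On these events we prove two statements by downward induction on $r$.

1. Through round $T_r$, every failed node of $V_r$ lies in $S_r$.
2. Every node of $V_r\setminus(Q\cup X_r)$ is healthy from the end of round $T_r$ through round $\hat T$.

Suppose that $u$ infects $v\in V_r$ in a round $t\le T_r$. If $t\le T_{r_u}$, then $v\in E_r$. Otherwise $r_u>r$, and statement 2 for $r_u$ gives $u\in Q\cup X_{r_u}$. In both cases $v\in S_r$, which proves statement 1. Statement 2 follows from statement 1 and Lemma 5(b), because nodes outside $Q$ cannot be infected by round $\hat T$.

Put $X=\bigcup_rX_r$. Just before the healing step of round $\hat T$, all failed nodes lie in $Q\cup X$. Let $Z$ be the set of $v\in Q$ whose first module supervisor has another neighbor in $Q$. Since $Q$ is independent of the modules, with high probability
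$$
\mathbb E\bigl[|Z|\bigm|Q\bigr]\le\sum_r\frac{|Q\cap V_r|^2\,(\ln(1/\eta_r)+2)}{k_r}=O\bigl(q\ln(1/q)\bigr)n .
$$
Here we used $|Q\cap V_r|\le\mu|V_r|+o(n)$ and $k_r\ge\epsilon|V_r|+q^{3/4}n$. Redrawing the supervisors of one node changes $|Z|$ by at most $4\lceil1/\eta_0\rceil+3$. By bounded differences, $|Z|=O(q\ln(1/q))n$ with high probability.

A node of $Q\setminus Z$ remains failed after round $\hat T$ only if its first supervisor has a neighbor in $X$. Distinct nodes of $Q\setminus Z$ have distinct first supervisors. So there are at most $\sum_r(2\lceil1/\eta_r\rceil+1)|X_r|=O(q^{3/2})n$ such nodes. With $b=q^{3/4}n$, we conclude that with high probability
$$
|F_{\hat T}|=O\bigl(q\ln(1/q)\bigr)n\le b/2 . \tag{14}
$$

**Step 5: extinction.** A set of $j$ nodes makes $16j$ picks among the reserve nodes. The probability that at least $4j$ of these repeat an earlier pick is at most $2^{16j}(16j/m')^{4j}$. A union bound over all sets of size $j\le b$ gives
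$$
\sum_{1\le j\le b}\bigl[C_1q^{1/36}(j/b)^3\bigr]^j,
$$
where $C_1$ is absolute. For small $q$ this is $o(1)$.

If there are fewer than $4j$ repeats, more than $8j$ picks are unique. More than $j/2$ nodes of the set then have a reserve supervisor with no other neighbor in the set. Hence, with high probability, a healing step at least halves every failed set of size at most $b$. Fix reserve nodes with this property.

Call an ordered pair *open* in a round if one of its coins succeeds. This has probability at most $q$. Contagion in round $t+1$ is confined to the set $F'$ reachable from $F_t$ through open pairs. If $\Delta q\le1/3$, then
$$
\mathbb E\bigl[|F'|\bigm|F_t\bigr]\le|F_t|\sum_{i\ge0}(\Delta q)^i\le\tfrac32|F_t| .
$$

Suppose that $|F_t|\le b/2$, and explore $F'$ one node at a time. If $|F'|>b$, then more than $b/2$ of the at most $\Delta b$ pairs leaving the first $\lfloor b\rfloor$ explored nodes are open. By the Chernoff bound this *overflow* has probability $e^{-\Omega(b)}$. Without overflow, $|F_{t+1}|\le|F'|/2\le b/2$.

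Start from (14). The expectation of the number of failures, restricted to the event of no overflow so far, falls by a factor $3/4$ per round. After $\lceil7\ln n\rceil$ rounds it is $o(1)$, and so is the probability of any overflow. The system therefore heals within $\hat T+\lceil7\ln n\rceil$ rounds with high probability.

**Step 6: a deterministic layer.** For fixed $q$, the physical nodes choose boundedly many supervisors independently, from pools of linear size. The expected number of cycles of each fixed length is thus bounded in $n$. For some $g_n\to\infty$, the expected number of physical nodes on cycles of length at most $g_n$ is then $o(n)$. By Markov's inequality, we can choose realizations $H_n$ that form a locally cycle-free sequence and heal within the stated time with probability $1-o(1)$. ∎

### D. Proof of Theorem 4

The upper bound is Theorem 3, and the bound on $\beta$ is in Lemma 2. For the lower bound, take any locally cycle-free sequence that heals with probability tending to one. We may assume that $\limsup m_n/n<2$. Put $T=\lceil q^{-1/2}\rceil$.

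Detach each physical node that lies on a cycle of length at most $4T+2$ from its supervisors, and give it a private supervisor. This adds $o(n)$ cyber nodes and makes the girth greater than $4T+2$. It can only shrink $\Phi(F)$, for every $F$. The system therefore still heals with high probability, and $W=m_n-\epsilon n+o(n)$.

Apply Theorem 2 with $\gamma=\beta(G_n)\ge1/(16\Delta)$. Then $\theta$ is bounded below in terms of $\epsilon$ and $\Delta$. Choose $q_0$ so that $q\Delta T\le1$ and $q\Delta\le\theta^2$.

If $s_v<T$, then $h_v(s_v+1)>\theta$, while $h_v(0)=0$. By Cauchy–Schwarz and Theorem 1,
$$
\nu\theta^2\sum_{v:\,s_v<T}\frac1{s_v+1}\le5W. \tag{15}
$$

Assign each edge not contained in $B$ to an endpoint with the smaller value of $s$. Let $k_v$ be the number of edges assigned to $v$. Combining (3) and (15) gives
$$
\frac{9W}{\nu}\ge\sum_v\Bigl(\frac{\theta^2\,\mathbf 1\{s_v<T\}}{s_v+1}+qk_vs_v\Bigr).
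$$
Each summand is at least $\theta\sqrt{qk_v}$:

- If $s_v=0$, this follows from $qk_v\le q\Delta\le\theta^2$.
- If $1\le s_v<T$, it follows from $s_v+1\le2s_v$ and the arithmetic–geometric mean inequality.
- If $s_v=T$, it follows from $qk_vT\ge k_v\sqrt q$.

Since $|B|<\beta(G_n)n$, the assigned edges carry at least half of the total weight. Lemma 2 gives $\sum_v\sqrt{k_v}\ge n\Psi(G_n)/4$. Hence
$$
W\ge\frac{\nu\theta}{36}\,\Psi(G_n)\sqrt q\;n .
$$
Finally, $\theta\ge c_1(\epsilon)/\ln(2/\beta(G_n))$ for some $c_1(\epsilon)>0$. Letting $n\to\infty$ proves (4). ∎

### E. Proof of Theorem 5

**Lower bound.** As in the previous proof, assume $\limsup m_n/n<2$, put $T=\lceil q^{-1/2}\rceil$, and remove the short cycles. Apply Theorem 2 with $\gamma=1/4$, so that $\theta$ depends only on $\epsilon$. The numbers $s_v$ and the set $B$ are determined by the cyber layer and are permuted along with it. Inequalities (3) and (15) hold for each permutation, and the average surplus is $\bar W=m_n-\epsilon n+o(n)$.

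Let $t=\lceil(qd)^{-1/2}\rceil$. Then $t\le T$ and $t\le2(qd)^{-1/2}$. If at least $n/4$ nodes have $s_v<t$, then (15) gives
$$
\bar W\ge\frac{\nu\theta^2n}{20\,t}.
$$
Otherwise, at least $n/2$ nodes lie outside $B$ and have $s_v\ge t$. Each edge of $G_n$ has both endpoints among them with probability at least $1/4-o(1)$. Averaging (3) gives
$$
\bar W\ge\Bigl(\frac{\nu\,q\,t\,d}{32}-o(1)\Bigr)n .
$$
In both cases $\bar W\ge(c(\epsilon)\sqrt{qd}-o(1))n$.

**Upper bound.** Use the construction of Theorem 3 with the single group $V$ and the same reserve nodes. Take
$$
\eta=\sqrt{qd},\qquad\hat T=3\lceil40/\eta\rceil+1,\qquad k=\bigl\lceil(\epsilon+qd\hat T+q^{3/4})n\bigr\rceil .
$$
Let $S=F_0\cup Q$. Every node that is failed at some time up to round $\hat T$ lies in $S$. Since $\mathbb E|Q|\le qd\hat Tn+o(n)$, we have $|S|\le k$ with high probability. The second hypothesis of Lemma 5 is verified as in Step 4. The lemma shows that all failed nodes lie in $Q\cup X$ during round $\hat T$. The derivation of (14) and Step 5 then apply unchanged.

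The number of cyber nodes is at most $(\epsilon+C\sqrt{qd})n$ with $C$ absolute. The law of the layer is invariant under permutations of $V$, so attaching it through a random permutation does not change the healing probability. Step 6 then gives a deterministic, locally cycle-free sequence as required. ∎
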